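# The Tail Index of Minibatch SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch noise gives the stationary distribution of stochastic gradient descent (SGD) a power-law tail. For the discrete-time algorithm, explicit descriptions of the tail index have been limited to one-dimensional or isotropic data. We determine the index in Gaussian linear regression for every dimension, covariance and batch size, and for every learning rate up to a fixed fraction of the stability threshold. It equals an explicit min–max over three real variables, up to an additive logarithmic error. The proof rests on an exact identity that replaces the random minibatch Hessian by two chi-square variables. As applications, we show that (1) the continuous-time prediction is wrong at leading order even as the learning rate vanishes, (2) the linear scaling law does not preserve the tail, and (3) in high dimension the index can collapse abruptly at the stability threshold.

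## 1 Introduction

Ziyin, Liu, Mori and Ueda (2022) solved for the stationary covariance of discrete-time SGD in Gaussian linear regression, and so found the learning rate at which the variance diverges. They then asked which higher moments diverge. In one dimension, with curvature $a$, learning rate $\lambda$ and batch size $S$, they matched their variance to a Student distribution and obtained the estimate $2S/(\lambda a)-S$ for the tail index.

The true index is a zero of the moment Lyapunov exponent of a product of random matrices. Such exponents can rarely be computed without rotational symmetry. Here the relevant moment has order about $S/(\lambda a)$, so the moment equations involve tensors of very large order.

This work solves that problem. Our **contributions** are:

1. an exact representation of the moment dynamics of every order by two scalar random variables (Theorem 1);
2. a formula for the growth rate of every even moment, with an error independent of the dimension, the covariance and the learning rate (Theorem 2);
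3. a formula for the tail index (Theorem 3), which is the main result.

Sec. 2 gives the setting and Sec. 3 reviews earlier work. Sec. 4 states the theorems and Sec. 5 applies them. The proofs are in the appendices.

## 2 Background

Let $x\sim\mathcal N(0,A)$ in $\mathbb R^D$, where $A$ has eigenvalues $a_1\ge\dots\ge a_D>0$. We work in an eigenbasis of $A$. The label is $x^{\rm T}w^*+\xi$. The noise $\xi$ is independent of $x$ and has mean zero, variance $\sigma^2>0$ and finite moments of all orders.

**Definition 1.** *Minibatch SGD* on the square loss draws $S$ fresh samples at each step. Writing $w_k$ for the distance to $w^*$,
$$w_k=M_kw_{k-1}+\frac\lambda S\sum_{j=1}^S\xi_{k,j}x_{k,j},\qquad M_k=I-\lambda\hat A_k,\qquad \hat A_k=\frac1S\sum_{j=1}^Sx_{k,j}x_{k,j}^{\rm T}.$$

**Definition 2.** For a stationary $w$, the *tail index* is $\beta=\sup\{p:\mathbb E|w|^p<\infty\}$. The *growth rate of the $n$-th moment* is $\rho_n=\lim_k(\mathbb E\|M_k\cdots M_1\|^n)^{1/k}$.

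## 3 Related Works

**Heavy tails in discrete time.** Power laws for random affine recursions go back to Kesten (1973). Hodgkinson and Mahoney (2021) and Gürbüzbalaban et al. (2021) applied this theory to SGD. The latter reduced the index to a scalar equation for isotropic Gaussian data, and Damek and Mentemeier (2024) extended the reduction to rotation-invariant data. For general $A$, these works characterize $\beta$ only implicitly, through $\rho_\beta=1$.

**Continuous-time approximations.** A diffusion whose noise covariance is proportional to the loss times the Hessian has index $2S/(\lambda a)+1$ in one dimension (Mori et al., 2022). For general $A$, Jiao and Keller-Ressel (2024) bound its index above by $2S/(\lambda a_1)+1$ and give a lower bound smaller by $\sum_{i\ge2}a_i/a_1$. These results concern the diffusion. Sec. 5.2 shows that they do not carry over to SGD.

**Moments and tensor powers.** Computing even moments from $\mathbb EM^{\otimes n}$ is classical (Crisanti et al., 1993), and Ma and Ying (2021) used it to study higher-order stability of SGD. We also borrow the inner product of Bargmann (1961), the familiar fact that Gaussian kernels have Gaussian eigenfunctions, and a unimodality theorem of Steutel and van Harn (1979).

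## 4 Moments and Tails of SGD in Linear Regression

### 4.1 Key Previous Results

Following Ziyin et al. (2022), put
$$G=2I-\lambda(1+1/S)A,\qquad K=\frac\lambda S{\rm Tr}[AG^{-1}].$$
Their stationary variance diverges at the learning rate $\lambda_c$ for which $G\succ0$ and $K=1$. If $\lambda\le(1-\delta)\lambda_c$, then
$$G\succeq2\delta I,\qquad K\le1-\delta.\tag{1}$$

For even $n$, let $\mathcal P_n$ be the space of homogeneous polynomials of degree $n$ in $w$ that are even in each coordinate. We use the inner product in which the monomials are orthogonal and $\|w^\alpha\|^2=\alpha!$. The operator norm on $\mathcal P_n$ is written $\|\cdot\|_n$. Define $T\varphi(w)=\mathbb E\varphi(Mw)$.

The following facts are standard. We include their proof for completeness.

**Proposition 1.** *For even $n$, $\rho_n=\|T\|_n$. Under (1), $\rho_2\le1-2\delta^2\lambda a_D$ and there is a unique stationary distribution. Moreover, $\rho_n<1$ implies $\beta\ge n$, and $\rho_n>1$ implies $\beta\le n$.*

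### 4.2 Reduction to Two Random Variables

Let $R(w)=w^{\rm T}Aw$ and $\Delta=\sum_ia_i\partial_i^2$. The operator $\Delta$ is the adjoint of multiplication by $R$. For $s,t>0$, put
$$m=I-\tfrac\lambda2(s+t)A,\qquad u=\tfrac\lambda2|t-s|,\qquad\Gamma_m\varphi(w)=\varphi(mw),$$
$$T_{s,t}=\sum_{j\ge0}\frac{u^{2j}}{(2j)!}R^j\,\Gamma_m\,\Delta^j .$$

**Theorem 1.** *Let $s,t$ be independent with law $\chi_S^2/S$. Then $T=\mathbb E\,T_{s,t}$. On $\mathcal P_n$, each $R^j\Gamma_m\Delta^j$ is positive semidefinite and has nonnegative entries in the monomial basis.*

### 4.3 Growth of the Moments

Define
$$h(s)=s-1-\log s,\qquad H(s,t)=\frac{h(s)+h(t)}2,\qquad z_0(s,t)=\max\{\|I-\lambda sA\|,\|I-\lambda tA\|\}.$$
For $z>z_0$, define
$$B(z;s,t)=-\sum_{i=1}^D\log\cos\frac{\theta_i(t)-\theta_i(s)}2,\qquad\theta_i(s)=\arccos\frac{1-\lambda sa_i}z.$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all $D,S,A$, all $\lambda>0$ and all even $n\ge2$,*
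$$|\log\rho_n-F(n)|\le C\log(nS),\qquad F(n)=\sup_{s,t>0}\ \inf_{z>z_0}\big[n\log z+B-SH\big].$$

### 4.4 The Tail Index

The natural scale of the index is $N=S/(\lambda a_1)$. Under (1), $N\ge1$ and $S\le2N$. Define
$$\boxed{\ \beta^*=\inf_{(s,t)\ne(1,1)}\ \sup_{z>\max(1,z_0)}\frac{S\,H(s,t)-B(z;s,t)}{\log z}\ }\tag{2}$$

**Theorem 3** (Tail index of discrete-time SGD). *For every $\delta\in(0,1)$ there are constants $c,C>0$ with the following property. For all $D,S,A$ and $0<\lambda\le(1-\delta)\lambda_c$, we have $cN\le\beta^*\le2N$ and*
$$\beta^*-C\log\frac{2S}{\lambda a_D}\ \le\ \beta\ \le\ \beta^*+C\log\frac{2S}{\lambda a_1}.$$

*Remark.* Thus $\beta/\beta^*\to1$ whenever $N\to\infty$ and $\log(a_1/a_D)=o(N)$. This covers small learning rates, large batches and high dimensions, in any combination.

*Remark.* Theorem 3 needs more than Theorem 2. Flat directions can keep $\log\rho_n$ close to zero over the whole range $n<\beta$, where a logarithmic error would hide its sign. Appendix C therefore treats typical minibatches separately, with no multiplicative loss.

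## 5 Applications

Throughout this section $\lambda\le(1-\delta)\lambda_c$.

### 5.1 When Only the Top Eigenvalue Matters

For $0<b<2$, let
$$\Psi(b)=\min_{\tau>2}\frac{\tau-b-b\log(\tau/b)}{2\log(\tau-1)}.$$

**Corollary 1.** *Let $r={\rm Tr}[A^2]/a_1^2$. Then*
$$\Big|\beta-\frac S{\lambda a_1}\Psi(\lambda a_1)\Big|\le C_\delta\Big(r+\log\frac{2S}{\lambda a_D}\Big).$$

For $a_i=i^{-\nu}$ with $\nu>1/2$, the quantity $r$ is bounded, so the error is logarithmic. Table 1 compares the result with earlier predictions.

**Table 1.** Leading coefficient of $S/(\lambda a_1)$ in the tail index when $r\ll N$.

| $\lambda a_1$ | $0^+$ | 0.1 | 0.5 | 1 | 1.5 |
|---|---|---|---|---|---|
| Continuous time | 2 | 2 | 2 | 2 | 2 |
| 1d estimate of Ziyin et al. | 2 | 1.9 | 1.5 | 1 | 0.5 |
| SGD (Corollary 1) | 1.80 | 1.60 | 1.11 | 0.65 | 0.29 |

### 5.2 Failure of the Continuous-time Limit

As $b\to0$, $\Psi(b)\to y/2$, where $y=3.5911\ldots$ solves $y\log y=y+1$. Hence, for any fixed $A$ and $S$,
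$$\beta\sim1.7956\,\frac S{\lambda a_1}\qquad(\lambda\to0),$$
whereas the diffusion gives the constant 2. In one dimension this also follows from Kesten's equation by Laplace's method. The minimizing $\tau=y+1$ describes a rare batch whose curvature is about $4.59/\lambda$, so that the update overshoots the minimum. A diffusion has no such steps.

### 5.3 Failure of the $\lambda$–$S$ Scaling Law

The numerator in $\Psi$ has $b$-derivative $-\log(\tau/b)<0$. Thus $\Psi$ decreases strictly, from $1.7956$ at $b=0$ to $0$ at $b=2$. Raising $\lambda$ and $S$ in proportion keeps $N$ fixed, but it lowers the leading term of the index in Corollary 1.

### 5.4 High-Dimensional Regression

Take $a_i=i^{-\nu}$ with $0<\nu<1$, a fixed batch size, and $\lambda=\vartheta\lambda_c$ with $\vartheta<1$ fixed. As $D\to\infty$, we have $\lambda_c\sim2S/{\rm Tr}A$ and $r=o({\rm Tr}A)$. Corollary 1 gives
$$\frac\beta{{\rm Tr}A}\to\frac{0.8978}\vartheta .$$
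This limit stays positive as $\vartheta\uparrow1$, although the variance diverges at $\vartheta=1$. On this scale the index drops discontinuously at the threshold.

For flatter spectra, the other eigenvalues enter at leading order. If $A=A_0\otimes I_k$ and $S=kS_0$, both $B$ and $SH$ are proportional to $k$. Hence $\beta=k\beta^*(A_0,S_0,\lambda)+O(\log k)$.

### 5.5 Interpolating Minima and Preconditioning

The numbers $\rho_n$ do not depend on $\sigma$. The proof of Theorem 3 therefore also identifies, within the same error, which even moments converge to zero when $\sigma=0$.

For a matrix learning rate $\Lambda\succ0$, substitute $w=\Lambda^{1/2}w'$. All results then hold with the $\lambda a_i$ replaced by the eigenvalues of $\Lambda A$. The matrices $\Lambda$ and $A$ need not commute.

## 6 Outlook

Our results assume Gaussian features and fresh samples, and the constants in Theorem 3 are not uniform as $\lambda\to\lambda_c$. Momentum is not covered, because the update matrix is then no longer symmetric. It would be interesting to know whether a formula like (2) survives in that case.

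## A Proofs of Proposition 1 and Theorem 1

In all appendices we replace $A$ by $\lambda A$, so that $\lambda=1$. We write $\varphi\ll\varphi'$ for a coefficientwise inequality of power series. We often use the *Perron bound*: if a nonnegative matrix $X$ satisfies $Xv\le cv$ for a strictly positive vector $v$, then its spectral radius is at most $c$.

### A.1 Proof of Proposition 1

Let $E$ be an event determined by $\|\hat A\|$, and put $T^E\varphi(w)=\mathbb E[\varphi(Mw);E]$. The law of $x$ is invariant under coordinate sign changes, so $T^E$ preserves $\mathcal P_n$. The adjoint of $\Gamma_M$ is $\Gamma_{M^{\rm T}}=\Gamma_M$, so $T^E$ is self-adjoint.

The space $\mathcal P_n$ contains $|w|^n$, and each of its elements is bounded by a multiple of $|w|^n$. The spectral radius formula therefore gives
$$\|T^E\|_n=\lim_k\big(\mathbb E[\|M_k\cdots M_1\|^n;\ E\text{ holds at all }k\text{ steps}]\big)^{1/k}.\tag{3}$$
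In particular $\|T\|_n=\rho_n$.

Let $V(w)=w^{\rm T}G^{-1}w$. The Gaussian identity $\mathbb E[\hat AP\hat A]=(1+1/S)APA+{\rm Tr}[AP]A/S$, for symmetric $P$, gives $TV=V-(1-K)R$. Under (1), $2\delta a_DV\ll R$. The Perron bound yields $\rho_2\le1-2\delta^2a_D$.

The series obtained by iterating the recursion backwards thus converges in $L^2$ and gives the unique stationary law. By Minkowski's inequality it converges in $L^n$ when $\rho_n<1$.

Finally, start the chain in its stationary law, whose covariance is positive definite. Applying Jensen's inequality first to the label noise and then to $w_0$,
$$\mathbb E|w_k|^n\ge\mathbb E|M_k\cdots M_1w_0|^n\ge c\,\mathbb E\|M_k\cdots M_1\|^n,$$
with $c>0$ independent of $k$. The left side does not depend on $k$, so it is infinite if $\rho_n>1$. $\square$

### A.2 Proof of Theorem 1

Suppose $R(v)=R(w)=1$. The vectors $v+w$ and $v-w$ are $A$-orthogonal, so the projections of the batch on them are independent. Thus the two numbers $(v\pm w)^{\rm T}\hat A(v\pm w)$ have the joint law of $sR(v+w)$ and $tR(v-w)$. By polarization and homogeneity, for all $v,w$,
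$$v^{\rm T}Mw\overset{d}{=}v^{\rm T}mw+\frac{t-s}2\sqrt{R(v)R(w)}.$$

Raise this to the power $n$ and take expectations. Odd powers of $t-s$ vanish by symmetry, so
$$\mathbb E(v^{\rm T}Mw)^n=\mathbb E\sum_j\binom n{2j}u^{2j}R(v)^jR(w)^j(v^{\rm T}mw)^{n-2j}.$$
Since $\Delta^j(v^{\rm T}w)^n=\frac{n!}{(n-2j)!}R(v)^j(v^{\rm T}w)^{n-2j}$, the right side equals $\mathbb ET_{s,t}(v^{\rm T}w)^n$. Powers of linear forms span the homogeneous polynomials, which proves the identity.

On polynomials that are even in each coordinate, $\Gamma_m$ is diagonal with nonnegative entries. The operators $R$ and $\Delta=R^*$ also have nonnegative entries. Both positivity claims follow. $\square$

## B Proof of Theorem 2

Constants in this appendix are absolute.

### B.1 The Norm for Fixed $s$ and $t$

**Lemma 1.** *Let $J$ have generating function $\prod_i\big(\frac{1-p_i}{1-p_iy}\big)^{1/2}$, where $0\le p_i<1$. If $\mathbb EJ=k$ is a positive integer, then $\mathbb P(J=k)\ge c/k$.*

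*Proof.* Steutel and van Harn (1979) show that a distribution on $\{0,1,\dots\}$ with positive mass at zero is unimodal if the logarithmic derivative of its generating function has nonincreasing nonnegative coefficients. Here those coefficients are $\frac12\sum_ip_i^{j+1}$, so $J$ is unimodal.

The $i$-th factor has mean $k_i=p_i/(2(1-p_i))$, variance $v_i=k_i+2k_i^2$ and fourth cumulant $v_i+12v_i^2$. Hence $v={\rm Var}J$ lies in $[1,3k^2]$ and $\mathbb E(J-k)^4\le16v^2$. Hölder's inequality gives $\mathbb E(J-k)_\pm\ge\sqrt v/8$.

By unimodality, all probabilities on one side of $k$ are at most $\mathbb P(J=k)$. Splitting that side at distance $\ell=16\sqrt v$ gives
$$\sqrt v/8\le\ell^2\,\mathbb P(J=k)+v/\ell .$$
Thus $\mathbb P(J=k)\ge2^{-12}v^{-1/2}$. $\square$

Put
$$\Phi_n=\inf_{z>z_0}z^ne^B,\qquad\Phi_n^+=\inf_{z>\max(1,z_0)}z^ne^B.$$
Below, maxima over $k\le n$ range over even $k\ge0$.

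**Lemma 2.** *For even $n\ge2$,*
$$\frac cn\Phi_n\le\|T_{s,t}\|_n\le(n+1)\Phi_n,\qquad\max_{k\le n}\|T_{s,t}\|_k\ge\frac c{n^2}\Phi_n^+.$$

*Proof.* If $s=t$, then $B=0$ and $\|T_{s,t}\|_k=z_0^k$, so the claims hold. Assume $s<t$ and fix $z>z_0$. Consider
$$\mathcal G=e^{uR/(2z)}\,\Gamma_{m/z}\,e^{u\Delta/(2z)}$$
as an infinite matrix on $\bigoplus_k\mathcal P_k$. It has nonnegative entries and is positive semidefinite. Its diagonal block on $\mathcal P_n$ is
$$\mathcal G_n=z^{-n}\sum_j\frac{u^{2j}}{4^j\,j!^2}R^j\Gamma_m\Delta^j.$$
Since $1\le4^jj!^2/(2j)!\le2j+1$,
$$z^n\mathcal G_n\preceq T_{s,t}\preceq(n+1)z^n\mathcal G_n.\tag{4}$$

*An eigenvector.* The operator $\mathcal G$ factors over the coordinates. In coordinate $i$, put $b=ua_i/z$. For $q\ge0$ with $bq<1$, Gaussian integration gives
$$\mathcal G\,e^{qw_i^2/2}=(1-bq)^{-1/2}\exp\Big[\Big(b+\frac{(m_i/z)^2q}{1-bq}\Big)\frac{w_i^2}2\Big].$$
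Let $\bar\theta_i$ and $\omega_i$ be half the sum and half the difference of $\theta_i(t)$ and $\theta_i(s)$. Then $m_i/z=\cos\bar\theta_i\cos\omega_i$ and $b=\sin\bar\theta_i\sin\omega_i$. The choice
$$q_i=\frac{\sin\omega_i}{\sin\bar\theta_i}\in(0,1)$$
gives $1-bq_i=\cos^2\omega_i$ and leaves the exponent unchanged. Therefore $\psi=\exp(\frac12\sum_iq_iw_i^2)$ satisfies $\mathcal G\psi=e^B\psi$. All coefficients are nonnegative, which justifies rearranging the series.

*Upper bound.* The degree-$n$ part $\psi_n$ has strictly positive coefficients, and $\mathcal G_n\psi_n\ll e^B\psi_n$. The Perron bound and (4) give $\|T_{s,t}\|_n\le(n+1)z^ne^B$.

*Lower bound.* We have $\sum_jy^j\|\psi_{2j}\|^2=\prod_i(1-q_i^2y)^{-1/2}$. So $\|\psi\|<\infty$, and $\|\psi_{2j}\|^2/\|\psi\|^2=\mathbb P(J=j)$ for the variable of Lemma 1 with $p_i=q_i^2$. The Cauchy–Schwarz inequality, applied to truncations of $\psi$, gives
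$$\langle\psi_k,\mathcal G\psi\rangle^2\le\langle\psi_k,\mathcal G\psi_k\rangle\langle\psi,\mathcal G\psi\rangle.$$
Together with $\mathcal G\psi=e^B\psi$ and (4), this yields, for every even $k$,
$$\|T_{s,t}\|_k\ge z^ke^B\,\mathbb P(J=k/2).\tag{5}$$

As $z\downarrow z_0$, some $q_i$ tends to 1. As $z\to\infty$, every $q_i$ tends to 0. Hence some $z$ gives $\mathbb EJ=n/2$, and Lemma 1 proves the first lower bound.

If such a $z$ exceeds 1, the second lower bound follows too. Otherwise $z_0<1$ and $\mathbb EJ\le n/2$ at $z=1$. Markov's inequality then gives some $j\le n/2$ with $\mathbb P(J=j)\ge(n/2+1)^{-2}$. Apply (5) with $z=1$ and $k=2j$, and use $e^{B(1;s,t)}\ge\Phi_n^+$. $\square$

### B.2 Averaging over $s$ and $t$

The density of $s$ is $c_Se^{-Sh(s)/2}/s$, where $c_S\asymp\sqrt S$ by Stirling's formula.

**Lemma 3.** *Let $p\ge0$ be a polynomial of degree at most $n$, where $n\ge2$, and let $p^*=\sup_{s>0}p(s)e^{-Sh(s)/2}$. Then $(nS)^{-C}p^*\le\mathbb Ep(s)\le(nS)^Cp^*$.*

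*Proof.* Fix $s_0>0$ and let $\mathcal I=[(1-\frac1{2S})s_0,s_0]$. On $\mathcal I$ the density is at least $c\,e^{-Sh(s_0)/2}/s_0$. Markov's polynomial inequality states that $\max_{\mathcal I}|p'|\le2n^2|\mathcal I|^{-1}\max_{\mathcal I}p$. So $p\ge p(s_0)/2$ on a subinterval of length $|\mathcal I|/(4n^2)$. This proves the lower bound.

For the upper bound, split the expectation at $n^{-2}$ and $C_1n^2$, with $C_1$ large. The middle part is at most $c_Sp^*\log(C_1n^4)$. For the other two parts, recall that a polynomial of degree $n$ bounded by 1 on an interval is bounded outside it by the corresponding Chebyshev polynomial.

On $(0,n^{-2}]$ this gives
$$p\le C\max_{[n^{-2},1]}p\le Cp^*e^{Sh(n^{-2})/2}.$$
By Chernoff's bound, $\mathbb P(s\le n^{-2})\le e^{-Sh(n^{-2})/2}$, so this part contributes at most $Cp^*$.

For $s\ge C_1n^2$ it gives $p(s)\le(4s)^n\max_{[1,2]}p\le(4s)^ne^Sp^*\le e^{Ss/8}p^*$. Since $h(s)\ge s/2$ there, this part also contributes at most $Cp^*$. $\square$

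*Proof of Theorem 2.* By Proposition 1 and Theorem 1,
$$\rho_n=\max_{\varphi\in\mathcal P_n,\ \|\varphi\|=1}\mathbb E\langle\varphi,T_{s,t}\varphi\rangle.$$
The integrand is a nonnegative polynomial of degree at most $n$ in $(s,t)$. Apply Lemma 3 in $s$ to its expectation over $t$, and then apply it in $t$. This shows that $\rho_n$ is within a factor $(nS)^C$ of $\sup_{s,t}e^{-SH}\|T_{s,t}\|_n$. Lemma 2 completes the proof. $\square$

Using the last claim of Lemma 2, the same argument gives
$$\max_{k\le n}\rho_k\ge(nS)^{-C}\sup_{s,t}e^{-SH}\Phi_n^+.\tag{6}$$

## C Proof of Theorem 3

We now assume (1), and constants depend only on $\delta$. Recall that $\lambda=1$, so $a_1\le2$, ${\rm Tr}A\le2S$ and $N=S/a_1$. For real $n\ge0$, define
$$f(n;s,t)=\inf_{z>\max(1,z_0)}[n\log z+B-SH].$$
This function is nondecreasing in $n$. Let $n(s,t)$ be the inner supremum in (2). Then $f(n;s,t)\ge0$ if and only if $n\ge n(s,t)$. Since $f(n;1,1)=0$,
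$$F(n)\le\sup_{s,t}f(n;s,t)\le0\qquad\text{for }n<\beta^*.\tag{7}$$

Define the set of typical values
$$Q=\{(s,t):a_1|s-1|\le\varepsilon,\ a_1|t-1|\le\varepsilon\}.$$
Here $\varepsilon\le\delta^2$ depends only on $\delta$. It is chosen small enough for Lemma 4(a) and Lemma 5, in whose proofs the constants do not depend on $\varepsilon$.

By convexity, $h(s)\ge c|s-1|$ when $|s-1|\ge\varepsilon/2$. Hence
$$a_1|s-1|\ge\varepsilon\ \Longrightarrow\ Sh(s)\ge cN.\tag{8}$$
In particular, $SH\ge cN$ outside $Q$.

### C.1 The Variational Problem

**Lemma 4.**

(a) *$n(s,t)=\infty$ on $Q\setminus\{(1,1)\}$.*

(b) *$cN\le\beta^*\le N\Psi(a_1)\le2N$. Moreover, $f(n;s,t)\le CN-SH/2$ for $n\le2N$.*

(c) *For $L>0$, $\sup_{s,t}f(\beta^*+L;s,t)\ge cL$. For $0<L\le\beta^*/2$ and $(s,t)\notin Q$, $f(\beta^*-L;s,t)\le-cL$.*

*Proof.* Use the coordinates $g=\sqrt{st}$ and $d=(\sqrt t-\sqrt s)^2$, in which $H=d/2+h(g)$. By the half-angle formulas, the term of $B$ belonging to an eigenvalue $a$ is $-\log(1-y)$, where $y=\alpha-\gamma\in[0,1)$ and
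$$\alpha=\frac{z+1-ag-\sqrt{(z+1-ag)^2-(z+1)ad}}{2z},$$
$$\gamma=\frac{\sqrt{(z-1+ag)^2+(z-1)ad}-(z-1+ag)}{2z}.$$

Fix $g$ and $z\ge1$, and let primes denote derivatives in $d$. Both functions vanish at $d=0$. The function $\alpha$ is a power series in $d$ with nonnegative coefficients, and $\gamma$ is concave and nonnegative. Hence $B$ is convex in $d$ and
$$d\cdot B'\ge B.\tag{9}$$

We also have $d\cdot\alpha'\ge2\alpha-d\,\alpha'(0)$ and $d\cdot\gamma'\le\gamma$, so $d\cdot y'\ge y+(\alpha-d\,\alpha'(0))$. The last bracket is nonnegative and $\alpha\ge y$. Therefore
$$\frac{d\cdot y'}{1-y}\ge\frac y{1-y}+y-d\,\alpha'(0)\ge-2\log(1-y)-d\,\alpha'(0).$$

Suppose $a_1(g-1)\le\delta^2$. Then $2-a_ig\ge(1-\delta/2)G_{ii}$ and $\alpha_i'(0)\le a_i/(2(2-a_ig))$. Summing over $i$ and using (1),
$$\sum_i\alpha_i'(0)\le\Big(1-\frac\delta2\Big)\frac S2,\qquad d\cdot B'\ge2B-\Big(1-\frac\delta2\Big)\frac{Sd}2.\tag{10}$$

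(a) On $Q$ we have $z_0<1$, $a_id\le2\varepsilon$ and $2-a_ig\ge\delta$. At $z=1$ we have $\gamma=0$, so
$$B(1;s,t)\le(1+C\varepsilon)\,d\sum_i\alpha_i'(0).$$
For small $\varepsilon$, (10) makes this strictly less than $SH$ unless $(s,t)=(1,1)$. Letting $z\downarrow1$ in (2) proves (a).

(b) Take $s=1$ and $t=\tau/a_1$ with $\tau>2$, so that $z_0=\tau-1$. Since $B\ge0$, we get $\beta^*\le N\Psi(a_1)$. The choice $\tau=4$ shows that $\Psi\le2$.

For general $s,t$, put $\tau=a_1\max(s,t)$. The inequality $h(t)\ge t/2-1$ gives $\tau\le4(1+SH/N)$. Take $z=C_2(1+SH/N)$ with $C_2\ge10$. Then all $|\cos\theta_i|\le1/2$, and
$$B\le\frac{(t-s)^2\,{\rm Tr}A^2}{z^2}\le\frac{2N\tau^2}{z^2}\le\frac{32N}{C_2^2}.$$
With $C_2=10$ this proves the bound on $f$. With $C_2$ large, (8) gives $B\le SH/2$ outside $Q$. There $n(s,t)\ge SH/(2\log z)\ge cN$. Together with (a), this gives $\beta^*\ge cN$.

(c) Let $(s,t)\notin Q$ and $\eta>0$. Define $(\tilde s,\tilde t)$ by keeping $g$ fixed and replacing $d$ with $(1+\eta)d$. The interval between $s$ and $t$ expands. So the new point lies outside $Q$, and $z_0$ does not decrease.

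Fix $z>\max(1,z_0(\tilde s,\tilde t))$. Let $\mathcal E=n\log z+B-SH$ at $(n;s,t)$, and let $\tilde{\mathcal E}$ be the same expression at $((1+2\eta)n;\tilde s,\tilde t)$. By convexity of $B$,
$$\tilde{\mathcal E}\ge\mathcal E+\eta\,[\,2n\log z+d\cdot B'-Sd/2\,].$$
If $a_1(g-1)\le\delta^2$, then (10) and $d/2\le H$ bound the bracket below by $2\mathcal E+\delta SH/2$. Otherwise (9) bounds it below by $\mathcal E+Sh(g)$. In both cases (8) gives
$$f((1+2\eta)n;\tilde s,\tilde t)\ge(1+2\eta)\min\{f(n;s,t),0\}+c\eta N.\tag{11}$$

For the first claim, take $n$ slightly above $\beta^*$. By (a), some $(s,t)\notin Q$ has $f(n;s,t)\ge0$. Apply (11) with $(1+2\eta)n=\beta^*+L$, let $n\downarrow\beta^*$, and use $\beta^*\le2N$.

For the second claim, take $n=\beta^*-L$ and $\eta=L/(4n)$, which lies in $[L/(8N),1/4]$. Then $(1+2\eta)n<\beta^*$, so the left side of (11) is nonpositive by (7). Hence $f(n;s,t)\le-cL$. $\square$

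### C.2 Typical Minibatches

**Lemma 5.** *Suppose $a_1\ge\delta^2/16$, and let $T_Q=\mathbb E[T_{s,t};Q]$. Then $\|T_Q\|_n\le1-\delta^2a_D/2$ for every even $n\ge2$.*

*Proof.* On $Q$, both $|s-1|$ and $|t-1|$ are at most $\varepsilon_1=16\varepsilon/\delta^2$. Recall that $V=w^{\rm T}G^{-1}w$, and write $\bar s=(s+t)/2$. Since $1-m_i^2=\bar sa_i(2-\bar sa_i)$, for small $\varepsilon$ we have
$$V(mw)\ll V-(1-\delta/8)R,\qquad R(mw)\ll R.\tag{12}$$

Let $\varphi=e^{V/2}$. Differentiating, and using ${\rm Tr}[AG^{-1}]=KS$ and ${\rm Tr}A^2\le4S$,
$$\Delta(R^i\varphi)\ll\big[Ci(S+i)R^{i-1}+(KS+Ci)R^i+CR^{i+1}\big]\varphi.$$
Iterating gives $\Delta^j\varphi\ll P_j(R)\varphi$, where $P_j(X)=\sum_{i\le j}P_{ji}X^i$ has nonnegative coefficients and $P_0=1$. For every $X>0$,
$$P_j(X)\le\big[KS+C\big(j+X+j(S+j)/X\big)\big]^j.$$
For $j\ge1$, the choice $X=(32/\delta)\sqrt{j(S+j)}$ yields
$$P_{ji}\le\Big(\frac\delta{32j}\Big)^i\big[KS+C\sqrt{j(S+j)}\big]^j.\tag{13}$$

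Next let $\mu_j=\mathbb E[u^{2j};Q]/(2j-1)!!$. The ratio $(t-s)/(t+s)$ is independent of $s+t$. It is distributed as one coordinate of a uniform unit vector in $\mathbb R^{S+1}$, so its $2j$-th moment is at most $(2j-1)!!/S^j$. Also $u\le\varepsilon_1$ on $Q$, and $(2j-1)!!\ge(j/e)^j$. Thus
$$\mu_j\le\min\{(1+\varepsilon_1)^2/S,\ e\varepsilon_1^2/j\}^j.$$

Choose $c_0$ small, and then $\varepsilon$ small. Use the first entry of the minimum for $j\le c_0S$ and the second for $j>c_0S$. Since $K\le1-\delta$, (13) gives
$$\mu_jP_{ji}\le(1-\delta/2)^j\Big(\frac\delta{32j}\Big)^i\qquad(j\ge1).$$

If $i+j=\ell$ and $i\le j$, then $\ell!/j!\le(2j)^i$. The coefficient of $R^\ell$ in $\sum_j\mu_jR^jP_j(R)/(2^jj!)$ is therefore at most
$$\frac1{2^\ell\ell!}\sum_{i+j=\ell}(1-\delta/2)^j(\delta/8)^i\le\frac{(1-3\delta/8)^\ell}{2^\ell\ell!}.$$
Combine this with (12) and $(2j)!=2^jj!\,(2j-1)!!$ to get
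$$T_Q\,e^{V/2}\ll e^{(V-\delta R/4)/2}\ll e^{(1-\delta^2a_D/2)V/2}.$$
Take the part of degree $n$ and apply the Perron bound with the vector $V^{n/2}$. $\square$

### C.3 Completion of the Proof

The bounds on $\beta^*$ are in Lemma 4(b).

**Upper bound on $\beta$.** Let $n$ be the least even integer with $n\ge\beta^*+C_3\log(2N)$. By (6) and Lemma 4(c),
$$\max_{k\le n}\rho_k\ge(nS)^{-C}e^{c(n-\beta^*)}.$$
Since $\beta^*\le2N$ and $S\le2N$, the right side exceeds 1 for large $C_3$. Proposition 1 gives $\beta\le n$.

**Lower bound on $\beta$.** Put $L=C_4\log(2S/a_D)$, with $C_4$ large. If $\beta^*\le2L$ there is nothing to prove. Otherwise let $n\ge2$ be the largest even integer with $n\le\beta^*-L$. It suffices to show that $\rho_n<1$.

*Case 1: $a_1\ge\delta^2/16$.* Outside $Q$, Lemma 4 gives both $f\le-cL$ and $f\le CN-SH/2$. Average these bounds with weights $1-\frac1{2N}$ and $\frac1{2N}$ to get
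$$f\le C-cL/2-SH/(4N).$$
Lemma 2 gives $\|T_{s,t}\|_n\le(n+1)e^{f+SH}$. Integrating against the density of $(s,t)$,
$$\|T-T_Q\|_n\le CNe^{-cL/2}\Big(c_S\int_0^\infty e^{-a_1h(s)/8}\,\frac{ds}s\Big)^2\le CN^3e^{-cL/2},$$
because the integral is at most $C/a_1$. For large $C_4$ this is less than $\delta^2a_D/2$. Lemma 5 then gives $\rho_n<1$.

*Case 2: $a_1<\delta^2/16$.* Write $\|\hat A\|^{1/2}=\|ZA^{1/2}\|/\sqrt S$, where $Z$ is a standard Gaussian $S\times D$ matrix. The Chevet–Gordon inequality (Gordon, 1985) states that $\mathbb E\|ZA^{1/2}\|\le\sqrt{Sa_1}+\sqrt{{\rm Tr}A}$. Since ${\rm Tr}A\le2(1-\delta)S$, the mean of $\|\hat A\|^{1/2}$ is at most $\sqrt2-\delta/4$. This variable is $N^{-1/2}$-Lipschitz in $Z$. By Gaussian concentration, the event $E=\{\|\hat A\|\le2\}$ satisfies $\mathbb P(E^c)\le e^{-cN}$.

On $E$ we have $\|M\|\le1$. Hence (3) and Proposition 1 give
$$\|T^E\|_n\le\rho_2\le1-2\delta^2a_D.$$

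Let $n'$ be the largest even integer below $\beta^*$, so that $n'-n\ge L-2$ and $n'\le2N$. Theorem 2 and (7) give $\rho_{n'}\le(2N)^C$. Hölder's inequality in (3) gives
$$\|T^{E^c}\|_n\le\mathbb P(E^c)^{1-n/n'}\rho_{n'}^{\,n/n'}\le(2N)^Ce^{-c(L-2)}.$$
For large $C_4$ this is less than $2\delta^2a_D$. Therefore $\rho_n\le\|T^E\|_n+\|T^{E^c}\|_n<1$. $\square$

## D Proof of Corollary 1

By Theorem 3 and Lemma 4(a,b), it suffices to show that $n(s,t)\ge N\Psi(a_1)-Cr$ for $(s,t)\notin Q$ with $s\le t$. By (8), we can choose $c_1>0$ so that $SH/\log(1+c_1)\ge2N$ outside $Q$. Put $z_1=\max(z_0,1+c_1)$ and let $z>z_1$. Then $\cos\theta_i(s)\le1/(1+c_1)$ and $a_1t<z+1$.

If $a_i\le a_1/2$, then $\cos\theta_i(t)\ge-1/2$. Both angles stay away from $0$ and $\pi$, so $\theta_i(t)-\theta_i(s)\le Ca_it/z\le Ca_i/a_1$. The $i$-th term of $B$ is then at most $Ca_i^2/a_1^2$.

If $a_i>a_1/2$, the difference of the angles is at most $\pi-c$, and the same bound holds.

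Thus $B\le Cr$. Letting $z\downarrow z_1$,
$$n(s,t)\ge\frac{SH}{\log z_1}-Cr.$$
If $z_1=1+c_1$, the first term is at least $2N\ge N\Psi(a_1)$. Otherwise $z_1=a_1t-1$, and it is at least $Sh(t)/(2\log(a_1t-1))\ge N\Psi(a_1)$. $\square$
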